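# OPTIMAL DETECTION REFINEMENT: ATTAINING THE FALSE POSITIVE–AVERAGE PRECISION FRONTIER ONLINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Detection refinement should remove false positives without lowering average precision (AP). Guarantees based on multiple testing control neither quantity. We determine the best possible trade-off between them and attain it on a stream. The difficulty is that AP pools all images, while the correctness of a box depends on the boxes ranked above it. We show that AP has an exact relative-entropy form, and use it to characterize the Bayes-optimal refinement rules. We then give an online procedure that takes a posterior over the objects in each image and needs no horizon, test labels or knowledge of the image distribution. After $n$ images it is within $O(\log n/n)$ of every procedure, including those that know the distribution and see the whole test set. This rate is optimal. We also show that no per-image training loss with a fixed decoder guarantees optimal AP. For 2D and 3D boxes with bounded crowding, any fixed accuracy is attainable in polynomial time.

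## 1 INTRODUCTION

Object detectors output many more boxes than there are objects. Anonymous (2027) report false positive proportions that can exceed 80%, and ask for a decision process that removes these boxes while preserving AP. Their Online Group Testing (OGT) framework discards boxes with small conformal p-values. Its theorem bounds the expected share of true detections among the discarded boxes. It bounds neither the remaining false positives nor the AP, and it does not compare OGT with other procedures. We therefore ask:

> *What is the highest AP compatible with a given number of false positives, and can it be reached when each image must be processed on arrival?*

When items have fixed labels, ranking by posterior probability is optimal (Robertson, 1977; Clémençon & Vayatis, 2009). Detection labels are not fixed: an accurate box is a false positive if a higher-ranked box has claimed its object. Soft and learned non-maximum suppression (NMS) address this interaction (Bodla et al., 2017; Hosang et al., 2017), and several methods train on approximations of AP (Henderson & Ferrari, 2016; Eban et al., 2017; Chen et al., 2019). These works do not identify the optimal detector.

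The closest theory concerns other objectives. Narasimhan et al. (2015) characterize optimal classifiers through the gradient of a function of the confusion matrix. Agrawal & Devanur (2015) maximize concave functions online, with fast rates for smooth objectives in finite dimension. We borrow their use of gradients as prices. The new step is to write detection AP as a concave functional of a score histogram. This functional is infinite-dimensional and has unbounded gradients, but its entropy structure makes the errors of an online algorithm telescope.

Our contributions are as follows.

- We give a necessary and sufficient condition for a refinement rule to be Bayes-optimal, at any cost per false positive (Theorem 9).
- We introduce Online Priced Refinement (OPR) and prove that it is within $O(\log n/n)$ of every offline procedure, with no smoothness or margin assumption (Theorem 10). We prove a matching lower bound (Theorem 12).
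- We show that per-image losses can leave a constant gap in AP. Procedures that use only boxes and confidences, including OGT, guarantee no constant fraction of the optimum (Theorem 12 and Proposition 13).
- We give a polynomial-time approximation scheme for boxes and bound the effect of an inexact posterior (Theorem 14 and Proposition 15).

## 2 PRELIMINARIES

Fix a class and an intersection-over-union (IoU) threshold $\theta\in(0,1]$. Different classes are treated separately. Let $(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d., where $X$ is an image or point cloud and $Y$ is its set of objects. We assume $|Y|\le B$ and write $\mu(x)=\mathbb E[|Y|\mid X=x]$ and $\mu=\mathbb E|Y|>0$. Each image has at most $m$ candidate boxes, where $m\ge B$. Dependence within an image is unrestricted. The *posterior* is the law of $Y$ given $X$.

**Definition 1 (Matching).** A *list* is a sequence of distinct candidates. In order, each box claims the unclaimed object with which it has the largest IoU, provided this IoU is at least $\theta$. Ties follow a fixed order on objects. A box that claims an object is a true positive. Any other box is a false positive.

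**Definition 2 (Procedure).** A *procedure* maps $X_1,\dots,X_n$ and independent auxiliary randomness, such as calibration data, to lists $L_1,\dots,L_n$ with nonincreasing scores along each list. It is *online* if its output for $X_t$ uses no later image. It is *memoryless* if $L_t$ uses no image other than $X_t$.

For evaluation, all boxes are sorted by decreasing score. Ties are broken by image index and then by list position. Let $y_j$ indicate that the $j$th box is a true positive, and let $H_j=y_1+\dots+y_j$. The test-set AP is $W=\sum_j y_jH_j/j$ divided by the number of objects.

**Definition 3 (Performance).** For a procedure $\Pi$ and a cost $\beta\ge0$, let

$$\mathrm{AP}_n(\Pi)=\frac{\mathbb EW}{n\mu},\qquad \mathrm{FP}_n(\Pi)=\frac{\mathbb E[\#\text{false positives}]}{n\mu},\qquad U_n^\beta=\mathrm{AP}_n-\beta\,\mathrm{FP}_n .$$

Thus $\mathrm{AP}_n$ is the mean AP when test sets are weighted by their number of objects. Proposition 15 treats the unweighted mean and interpolated AP. Throughout, $\ell_n=1+\ln(nB)$ and $\langle f,g\rangle=\int_0^1fg$.

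## 3 METHODOLOGY

We first express AP through a histogram of scores. We then derive prices from this histogram and use them to select boxes online. Proofs are in Appendix A.

### 3.1 An entropy formula for average precision

Let $T_L(j)$ be the posterior expected number of true positives among the first $j$ boxes of $L$. The expected number of false positives is $\mathrm{fp}(L)=|L|-T_L(|L|)$. The increments of $T_L$ need not decrease, so we iron them as in Myerson (1981).

**Definition 4 (Calibrated scores).** The *calibrated scores* $1\ge s_1\ge\dots\ge s_{|L|}\ge0$ are the increments of the least concave majorant of $T_L$ on $\{0,\dots,|L|\}$. The *profile* of $L$ is $N_L(\tau)=\#\{i:s_i>\tau\}$, for $\tau\in[0,1)$.

The majorant equals $T_L$ at the end of each maximal block of equal scores. Consequently,

$$N_L(\tau)\le\min\{m,\mu(X)/\tau\},\qquad h_L(\tau):=\int_\tau^1N_L=\max_{j}\,\{T_L(j)-\tau j\}. \tag{1}$$

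More generally, a profile is any bounded, nonnegative, nonincreasing, right-continuous function $N$ on $[0,1)$. Define

$$F_N(t)=\int_0^1\min\{t,N(\tau)\}\,d\tau,\qquad A(N)=\frac12\int_0^\infty\frac{F_N(t)^2}{t^2}\,dt .$$

If $N$ counts a collection of scores, then $F_N(j)$ is the sum of the $j$ largest.

**Lemma 5.** *Condition on the images and the output of a procedure, and let $S=\sum_tN_{L_t}$. Then $\mathbb EW\le A(S)+B\ell_n$. If the procedure uses calibrated scores, then also $\mathbb EW\ge A(S)-3B\ell_n$.*

**Lemma 6 (Entropy formula).** *Let $K(x,y)=2x+x\ln(y/x)$ for $0<x\le y$, and $K(0,y)=0$. Then*

$$A(N)=\iint_{0<a<b<1}K\big(N(b),N(a)\big)\,da\,db. \tag{2}$$

*In particular, $A$ is nondecreasing, concave and positively homogeneous.*

### 3.2 Construction of prices

**Definition 7 (Price).** For a nonzero profile $N$, let

$$w_N(\tau)=\tau+\frac{1}{N(\tau)}\int_\tau^1N(b)\,db+\int_0^\tau\ln\frac{N(a)}{N(\tau)}\,da, \tag{3}$$

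with $w_N(\tau)=\infty$ where $N(\tau)=0$, and $0\cdot\infty=0$. The *price* of a score $s$ is $\varphi_N(s)=\int_0^sw_N$.

The first two terms of (3) sum to the mean score above $\tau$, which is the precision at that threshold. The total price of a list is $\sum_i\varphi_N(s_i)=\langle w_N,N_L\rangle$.

**Lemma 8.** *The function $w_N$ is nondecreasing. For every profile $u$, we have $A(u)\le\langle w_N,u\rangle$, with equality at $u=N$. If $\inf N>0$, then*

$$A(N+u)\ge A(N)+\langle w_N,u\rangle-\int_0^1\frac{u^2}{N}. \tag{4}$$

A *rule* $\pi$ maps a single image to a possibly random list $L$. Write $N_\pi=\mathbb EN_L$ and $\mathrm{fp}(\pi)=\mathbb E\,\mathrm{fp}(L)$, and set

$$V_\beta=\sup_\pi\,\{A(N_\pi)-\beta\,\mathrm{fp}(\pi)\}.$$

By Lemma 5 and the law of large numbers, applying $\pi$ to each image with calibrated scores gives $\mathrm{AP}_n\to A(N_\pi)/\mu$.

**Theorem 9 (Bayes-optimal refinement).** *The supremum $V_\beta$ is attained. A rule $\pi$ with $N_\pi\ne0$ attains it if and only if its list almost surely maximizes*

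$$\sum_{i=1}^{|L|}\big[\varphi_{N_\pi}(s_i)-\beta(1-s_i)\big]$$

*over all lists for the current image.*

The rest of the data thus affects the decision on an image through one convex function. When $\beta=0$, appending a box with any chance of being a true positive increases this sum. Maximizing AP alone therefore favors long tails of false positives, in line with the observations of Jena et al. (2023).

### 3.3 Online refinement procedure

OPR replaces the unknown profile $N_\pi$ by the histogram of its own past scores.

**Algorithm 1** Online Priced Refinement

1. **Input:** cost $\beta$, bounds $B$ and $m$, and the posterior of each arriving image.
2. Initialize $N_0(\tau)=\min\{m,B/\tau\}$.
3. **for** $t=1,2,\dots$ **do**
4. &emsp;Choose $L_t$ to maximize $\langle w_{N_{t-1}},N_L\rangle-\beta\,\mathrm{fp}(L)$ over the lists for $X_t$.
5. &emsp;Output $L_t$ with its calibrated scores.
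6. &emsp;Set $N_t=N_{t-1}+N_{L_t}$.
7. **end for**

### 3.4 Theoretical guarantee for OPR

**Theorem 10 (Main result).** *For every distribution, every $\beta\ge0$, every $n$, and every procedure $\Pi$, online or not,*

$$U_n^\beta(\mathrm{OPR})\ \ge\ U_n^\beta(\Pi)-r_n,\qquad r_n=\frac{2B\big(1+\ln\frac mB\big)\log_2(n+1)+4B\ell_n}{n\mu}.$$

*Moreover, $|U_n^\beta(\mathrm{OPR})-V_\beta/\mu|\le r_n$.*

The bound is uniform in $\beta$. It therefore gives a simultaneous guarantee on AP and false positives.

**Corollary 11.** *For every procedure $\Pi$, every $n$ and every $\delta>0$, there is a choice of $\beta$, randomized between two values, such that*

$$\mathrm{AP}_n(\mathrm{OPR})\ge\mathrm{AP}_n(\Pi)-r_n-\delta,\qquad \mathrm{FP}_n(\mathrm{OPR})\le\mathrm{FP}_n(\Pi)+\delta .$$

## 4 LOWER BOUNDS AND IMPLEMENTATION

### 4.1 Limits of other procedures

The examples in this subsection use unit squares in the plane, with $\theta=1/2$.

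**Theorem 12 (Sharpness).** *There are constants $c,C>0$, distributions $(P_p)_{p\in[1/4,3/4]}$ with $B=3$, $m=5$ and a common posterior, and rules $\pi_p$ with the following property. Let $\Pi$ be a procedure that, together with its auxiliary randomness, does not depend on $p$.*

1. *If $\Pi$ is online, then for each $n$ some $P_p$ gives $\mathrm{AP}_n(\pi_p)-\mathrm{AP}_n(\Pi)\ge(c\ln n-C)/n$.*
2. *If $\Pi$ is memoryless, then for each $n$ some $P_p$ gives $\mathrm{AP}_n(\pi_p)-\mathrm{AP}_n(\Pi)\ge c-C/n$.*

The minimax cost of refining an unknown stream online is thus of order $\log n/n$.

Part 2 also applies to training. A per-image loss is minimized by minimizing its conditional expectation on each image, and this expectation depends only on the posterior. Such a minimizer, followed by any fixed decoder, is memoryless and is the same for all $p$. Hence no per-image loss guarantees optimal AP, even with unlimited data and capacity.

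OPR uses more information than the usual *confidence* of a box, by which we mean the posterior probability that it has IoU at least $\theta$ with some object. Additional information is necessary.

**Proposition 13.** *For each integer $k\ge1$, there is a distribution with one object per image on which some rule has limiting AP equal to $1/(k+2)$, while every procedure that sees only the candidates and their exact confidences has $\limsup_n\mathrm{AP}_n\le6/(k+2)^2$.*

This covers thresholding, NMS, Soft-NMS and OGT applied to these confidences.

### 4.2 Computation and robustness

Maximizing a sum of convex functions of coverage increments, as in line 4, is NP-hard for general set systems (Cardinal & Dumeunier, 2008). Geometry makes it approximable. Assume that each point of $\mathbb R^d$ lies in at most $\kappa$ objects of $Y$, and that one of the following holds:

- all candidates and objects are axis-parallel boxes of positive volume;
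- all of them satisfy $\mathrm{vol}\ge\gamma\,\mathrm{diam}^d>0$, as do rotated cuboids of bounded aspect ratio.

Assume also that each posterior is given as a finite weighted collection of object sets. We count real arithmetic and geometric primitives at unit cost.

**Theorem 14 (Polynomial time).** *Fix $\delta>0$ and $\beta,\theta,d,\kappa,\gamma$. There is a randomized online procedure $\Pi_\delta$ such that, for every procedure $\Pi$,*

$$U_n^\beta(\Pi_\delta)\ge U_n^\beta(\Pi)-\delta-\frac{4m\log_2(n+1)+4B\ell_n}{n\mu}.$$

*It stores a constant number of counters between images. Its time per image is polynomial in $m$ and the size of the posterior, with an exponent independent of $B$.*

In practice the posterior is estimated. Let $\widehat T_L$ be computed from a model with at most $B$ objects per image, and put $e(X)=\max_{L,j}|\widehat T_L(j)-T_L(j)|$.

**Proposition 15 (Robustness).** *The first inequality of Theorem 10 remains true under each of the following changes, after adding the stated term to $r_n$.*

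1. *OPR uses a model with $\mathbb Ee(X)\le\xi\mu$, where $0<\xi\le1$: add $2\xi(2+\beta+\ln(2/\xi))+2B\ell_n/(n\mu)$.*
2. *AP is interpolated, so that $H_j/j$ is replaced by $\max_{i\ge j}H_i/i$: add $4B\ell_n/(\mu\sqrt n)$.*
3. *AP is averaged over test sets without weights: add $2\sqrt{B/(n\mu)}$.*

## 5 CONCLUSION

We characterized the optimal trade-off between false positives and AP, and showed that an online procedure attains it at the optimal rate. The results have three main limits. Unlike OGT, OPR needs a model of the posterior. The theory concerns one IoU threshold per class, and does not cover a single ranking scored across several thresholds as in COCO. Finally, the exponent in Theorem 14 is very large, and we report no experiments.

## A PROOFS

### A.1 Proof of Lemma 5

Extend $H_j$ as a constant beyond the last box. Write $H(t)=H_{\lfloor t\rfloor}$, let $f(t)$ be its conditional mean, and let $F=F_S$. Since $y_jH_j=\binom{H_j+1}{2}-\binom{H_{j-1}+1}{2}$, summation by parts gives

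$$W=\sum_{j\ge1}\frac{H_j(H_j+1)}{2j(j+1)}=\frac12\int_1^\infty\frac{H(H+1)}{t^2}\,dt. \tag{5}$$

Conditionally, $H(t)$ is a sum over images of independent variables in $[0,B]$. Its variance is at most $Bf(t)$, so

$$f^2\le\mathbb E[H(H+1)]\le f^2+(B+1)f. \tag{6}$$

The top $j$ boxes form a union of prefixes. The expected number of true positives in a prefix is at most the sum of its calibrated scores. Hence $f\le F\le\min\{t,nB\}$. As $\int_1^\infty\min\{t,nB\}t^{-2}dt=\ell_n$, we obtain

$$Q\le\mathbb EW\le Q+B\ell_n,\qquad Q:=\frac12\int_1^\infty\frac{f^2}{t^2}\,dt. \tag{7}$$

The upper bound follows from $Q\le A(S)$.

With calibrated scores, the tie-breaking convention ensures that at most one of these prefixes ends inside a block of equal scores. Thus $f(j)\ge F(j)-B$ at integers. Since $F$ is 1-Lipschitz, $f\ge F-B-1$ everywhere, and so

$$f^2\ge F^2-2(B+1)F. \tag{8}$$

It follows that $Q\ge A(S)-\frac12-(B+1)\ell_n\ge A(S)-3B\ell_n$. ∎

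### A.2 Proofs of Lemmas 6 and 8

For $0\le x\le y$, splitting the integral at $x$ and $y$ gives

$$\int_0^\infty\frac{\min\{t,x\}\min\{t,y\}}{t^2}\,dt=K(x,y). \tag{9}$$

Expanding $F_N^2$ as a double integral proves (2). The function $K$ is nondecreasing by (9). It is concave and homogeneous because $x\ln(y/x)$ is the perspective of the logarithm. This proves Lemma 6.

For $\tau<\tau'$ with $N(\tau')>0$, we have $\int_\tau^1N/N(\tau)\le\tau'-\tau+\int_{\tau'}^1N/N(\tau')$. The last term of (3) is also nondecreasing. Hence $w_N$ is nondecreasing.

For $r,y>0$ and $z=y/r$, the inequalities $1-1/v\le\ln v\le v-1$ give

$$0\le x(1+\ln r)+\frac yr-K(x,y)=z-x+x\ln\frac xz\le\frac{(x-z)^2}{z}. \tag{10}$$

Let $\tau^*=\sup\{\tau:N(\tau)>0\}$. If $u$ is positive somewhere above $\tau^*$, then $\langle w_N,u\rangle=\infty$. Otherwise, take $x=u(b)$, $y=u(a)$ and $r=N(a)/N(b)$, and integrate over $a<b<\tau^*$. The terms $x(1+\ln r)+y/r$ integrate to $\langle w_N,u\rangle$. This proves $A(u)\le\langle w_N,u\rangle$, with equality at $u=N$.

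For (4), use the same $r$ with $x=N(b)+u(b)$ and $y=N(a)+u(a)$. Then $z\ge N(b)$ and $x-z=u(b)-u(a)/r$. Since $r\ge1$,

$$\frac{(x-z)^2}{z}\le\frac{u(b)^2+u(a)^2/r^2}{N(b)}\le\frac{u(b)^2}{N(b)}+\frac{u(a)^2}{N(a)} .$$

Integrate, using $\iint_{a<b}[g(a)+g(b)]=\int_0^1g$. ∎

### A.3 Proof of Theorem 9

Number the candidates. A rule is then a vector of conditional probabilities of finitely many lists, and the rules form a closed bounded convex subset of a Hilbert space $L^2$. A maximizing sequence has a weakly convergent subsequence. Along it, $\mathrm{fp}(\pi)$ and each $N_\pi(\tau)$ converge to their values at the limit rule. Bounded convergence in (2) shows that this rule is optimal.

Write $N=N_\pi$ and $w=w_N$. Since $\langle w,N\rangle=A(N)<\infty$, the condition in the theorem is equivalent to

$$\langle w,N_{\pi'}\rangle-\beta\,\mathrm{fp}(\pi')\le A(N)-\beta\,\mathrm{fp}(\pi)\quad\text{for every rule }\pi'. \tag{11}$$

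By Lemma 8, (11) implies optimality.

Conversely, suppose that $\pi$ is optimal. Compare it with the rule that follows $\pi'$ with probability $\delta/(1+\delta)$ and $\pi$ otherwise. By homogeneity,

$$\frac{A(N+\delta N_{\pi'})-A(N)}{\delta}-\beta\,\mathrm{fp}(\pi')\le A(N)-\beta\,\mathrm{fp}(\pi).$$

The difference quotients of the integrand in (2) are nonnegative. Let $\delta\downarrow0$, with $\tau^*$ and $r$ as in A.2. For $b<\tau^*$, they tend to $N_{\pi'}(b)(1+\ln r)+N_{\pi'}(a)/r$. For $a<\tau^*<b$ with $N_{\pi'}(b)>0$, they tend to infinity. Fatou's lemma gives (11). ∎

### A.4 Proofs of Theorem 10 and Corollary 11

We first prove a deterministic inequality.

**Lemma 16.** *Let $N_0$ be a profile with $\inf N_0>0$. Let $u_1,\dots,u_n\le N_0$ be profiles, and put $N_t=N_{t-1}+u_t$ and $S=\sum_tu_t$. Then*

$$A(S)\ge\sum_{t=1}^n\langle w_{N_{t-1}},u_t\rangle-2\|N_0\|_1\log_2(n+1).$$

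*Proof.* We have $v\le\log_2(1+v)$ on $[0,1]$ and $u_t\le N_0\le N_{t-1}$. Therefore $u_t^2/N_{t-1}\le N_0\log_2(N_t/N_{t-1})$. Summing (4) and using $N_n\le(n+1)N_0$ gives

$$A(N_n)\ge A(N_0)+\sum_t\langle w_{N_{t-1}},u_t\rangle-\|N_0\|_1\log_2(n+1).$$

It remains to remove $N_0$. For $0\le x\le y$ and $0<u\le v$, the bound $x\ln(1+v/y)\le v$ gives

$$K(x+u,y+v)-K(x,y)\le2u+u\ln\frac{y+v}{u}+v. \tag{12}$$

Take $(x,y,u,v)=(S(b),S(a),N_0(b),N_0(a))$. As $y+v\le(n+1)v$, the right side is at most $K(u,v)+(u+v)\log_2(n+1)$. Integration gives $A(N_n)-A(S)\le A(N_0)+\|N_0\|_1\log_2(n+1)$. Combine the two bounds. ∎

*Proof of Theorem 10.* The image $X_t$ is independent of $N_{t-1}$. For any rule $\pi$, line 4 and Lemma 8 therefore give

$$\mathbb E\big[\langle w_{N_{t-1}},N_{L_t}\rangle-\beta\,\mathrm{fp}(L_t)\mid N_{t-1}\big]\ge\langle w_{N_{t-1}},N_\pi\rangle-\beta\,\mathrm{fp}(\pi)\ge A(N_\pi)-\beta\,\mathrm{fp}(\pi).$$

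By (1), Lemma 16 applies, with $\|N_0\|_1=B(1+\ln(m/B))$. Together with Lemma 5 it yields

$$n\mu\,U_n^\beta(\mathrm{OPR})\ge nV_\beta-2\|N_0\|_1\log_2(n+1)-3B\ell_n. \tag{13}$$

Now let $\Pi$ be any procedure, and let $S$ be the sum of its profiles. Define a rule $\pi$ as follows. Insert the given image at a uniformly random position among $n-1$ fresh images, run $\Pi$, and return the list for that image. Then $\mathbb ES=nN_\pi$, and $\Pi$ has $n\,\mathrm{fp}(\pi)$ expected false positives. Jensen's inequality in (2) gives $\mathbb EA(S)\le nA(N_\pi)$. By Lemma 5,

$$n\mu\,U_n^\beta(\Pi)\le nV_\beta+B\ell_n. \tag{14}$$

Both claims follow from (13) and (14). ∎

*Proof of Corollary 11.* Let $(a_\beta,f_\beta)$ be the pair $(\mathrm{AP}_n,\mathrm{FP}_n)$ for OPR, and let $(a,f)$ be the pair for $\Pi$. Set $\mathcal C=\mathrm{conv}\{(a_\beta,f_\beta):\beta\ge0\}+(-\infty,0]\times[0,\infty)$.

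Suppose that $(a-r_n,f)$ lies outside the closure of $\mathcal C$. Separation gives $p,q\ge0$, not both zero, with $p(a-r_n)-qf>\sup_\beta(pa_\beta-qf_\beta)$. If $p>0$, this contradicts Theorem 10 at $\beta=q/p$. If $p=0$, it contradicts the bound $f_\beta\le f+(1+r_n)/\beta$, which follows from the same theorem.

So the point lies in the closure. Every point of a planar convex hull lies in a triangle of generating points. Increasing its first coordinate moves it to an edge, so two values of $\beta$ suffice. ∎

### A.5 Proof of Theorem 12

The argument reduces refinement to learning a threshold, where errors of order $t^{-1/2}$ cost order $1/t$, as in Goldenshluger & Zeevi (2009). Below, $c_1,c_2,\dots$ are positive absolute constants.

**Geometry.** Take finitely many candidate unit squares with lower-left corners $(i\Delta,0)$, where $0<i\Delta\le1/4$. A unit square with corner $(u,v)$, for $u,v\in[0,1/3]$, has IoU at least $1/2$ with candidate $i$ exactly when $(1-|u-i\Delta|)(1-v)\ge2/3$. Choosing $u$ and $v$ therefore gives an object matched by exactly any prescribed interval of candidates.

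**The distributions.** An image is a pair $(Z,E)$ of independent variables, with $Z$ uniform on $[1/2,3/4]$ and $E\sim\mathrm{Bernoulli}(p)$. It has three distant regions.

- The first contains one candidate, which certainly matches an object.
- The second contains candidates $b_1,b_2,b_3$ and one object. The candidates matching it are $\{b_1\}$, $\{b_1,b_2\}$, $\{b_2,b_3\}$ or $\{b_3\}$, with probabilities $\frac{1-Z}2,\frac Z2,\frac Z2,\frac{1-Z}2$.
- If $E=1$, the third contains one candidate, which matches an object present with probability $1/10$. Otherwise it is empty.

In the second region, option I is $(b_2,b_1,b_3)$, with scores $(Z,\frac{1-Z}2,\frac{1-Z}2)$. Option II is $(b_1,b_3)$, with scores $(\frac12,\frac12)$. A *complete list* consists of the certain box, one option, and the third-region box if there is one.

Assign to any list $L$ the complete list $\widetilde L$ that uses option I if $b_2$ is the first second-region box of $L$, and option II otherwise. Checking each region shows that $T_L(j)\le F_{N_{\widetilde L}}(j)$ for all $j$.

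**The optimal threshold moves with $p$.** Consider the rule that outputs a complete list and uses option I exactly when $Z>\zeta$. Under $P_p$, its profile $N$ takes values in $[1,5]$. Write $w=w_N$ and $\varphi=\varphi_N$. The price advantage of option I at $Z=z$ is

$$D_{p,\zeta}(z)=\varphi(z)+2\varphi\big(\tfrac{1-z}2\big)-2\varphi\big(\tfrac12\big).$$

Let $M(p,\zeta)=D_{p,\zeta}(\zeta)$, defined for all $p\in[0,1]$. In the supremum norm, $N$ is Lipschitz in $\zeta$, and (3) is Lipschitz in $N$ when $1\le N\le5$. Since $w$ is also bounded, $M$ is Lipschitz in $\zeta$, uniformly in $p$.

Put $q=3+\mathbb P(Z>\zeta)\in[3,4]$. Below $1/10$, we have $N=q+p$ and $w=(2+p/10)/(q+p)$. Above $1/10$, $w$ depends on $p$ only through the additive term $\frac1{10}\ln(q+p)$. The difference between the profiles of the two options equals 1 below $1/10$ and has total integral zero. Hence, for a function $M_0$ that does not depend on $p$,

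$$M(p,\zeta)=M_0(\zeta)+\frac{2+p/10}{10(q+p)}-\frac{\ln(q+p)}{100},\qquad\text{so}\qquad\frac{\partial M}{\partial p}\le-\frac1{500}.$$

Convexity of $\varphi$ gives $M(0,\frac12)=2\varphi(\frac14)-\varphi(\frac12)\le0$. Thus $M(p,\frac12)\le-p/500$.

At $\zeta=3/4$, the profile equals $3+p$, $3$ and $1$ on the intervals separated by $1/10$ and $1/2$. Formula (3) gives $1/2\le w\le0.7$ below $1/2$, and $w\ge1$ above $1/2$. Therefore

$$M(p,\tfrac34)=\int_0^{1/8}w-\int_{1/8}^{1/2}w+\int_{1/2}^{3/4}w\ge\tfrac1{16}-\tfrac38(0.7)+\tfrac14>0 .$$

For $p\in[1/4,3/4]$, let $\zeta_p$ be the smallest zero of $M(p,\cdot)$ in $[1/2,3/4]$. The bounds above and the Lipschitz property imply

$$\zeta_p\ge\tfrac12+c_1,\qquad|\zeta_p-\zeta_{p'}|\ge c_1|p-p'|. \tag{15}$$

Let $\pi_p$ be the rule with threshold $\zeta_p$, and let $N$, $w$ and $D_p$ now refer to it. For almost every $z\in[1/2,3/4]$,

$$D_p'(z)=w(z)-w\big(\tfrac{1-z}2\big)\ge w(\tfrac12)-w(\tfrac14)\ge\tfrac14\ln\frac{N(1/4)}{N(1/2)}\ge c_2,$$

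because $N(\frac14)-N(\frac12)=8(\zeta_p-\frac12)$. Thus $\pi_p$ always chooses the option with the higher price. Choosing the other costs at least $c_2|Z-\zeta_p|$. Let $d_t(p)$ be the expected cost of the option in $\widetilde L_t$.

**From prices to AP.** Let $S=\sum_tN_{\widetilde L_t}$. The certain boxes give $F_S(t)=t$ on $[0,n]$. In (5), each term with $j<n$ is at most $1/2$. For $t\ge n$, use (6), $f\le F_S$, and $\int_n^\infty F_St^{-2}dt\le3$. With Lemma 8, this gives

$$\mathbb EW(\Pi)\le\mathbb EA(S)+O(1)\le\mathbb E\langle w,S\rangle+O(1)=nA(N)-\sum_td_t(p)+O(1).$$

Now let $S$ be the sum of the profiles of $\pi_p$. Here each term of (5) with $j<n$ equals $1/2$. Applying (8) for $t\ge n$ gives $\mathbb EW(\pi_p)\ge\mathbb EA(S)-O(1)$.

Apply (10) with $x=S(b)$, $y=S(a)$ and $r=N(a)/N(b)\in[1,5]$. Then $z\ge n/5$, and $x-z$ is a sum of $n$ independent, bounded, centered variables. So $\mathbb E[(x-z)^2/z]=O(1)$, and $\mathbb EA(S)\ge nA(N)-O(1)$. We conclude that, uniformly in $p$,

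$$\mathbb EW(\pi_p)-\mathbb EW(\Pi)\ge\sum_{t=1}^nd_t(p)-O(1). \tag{16}$$

**Testing.** Let $\delta_t=1/(8\sqrt t)$, and suppose that $p$ and $p'=p+\delta_t$ lie in $[1/4,3/4]$. Conditionally on $Z_t$, the laws of the first $t$ images under $p$ and $p'$ have Kullback–Leibler divergence at most $\frac{16}3t\delta_t^2=\frac1{12}$. By Pinsker's inequality, their total variation distance is below $1/2$.

Suppose that $Z_t$ lies in the middle third of the interval between $\zeta_p$ and $\zeta_{p'}$. The two distributions then call for different options, so the two error probabilities of an online procedure sum to at least $1/2$. By (15), both the probability of this event and the cost of an error are at least a constant times $\delta_t$. Hence

$$d_t(p)+d_t(p+\delta_t)\ge c_3/t .$$

Integrating over $p\in[1/4,5/8]$ and summing over $t$ gives $\int_{1/4}^{3/4}\sum_td_t(p)\,dp\ge c_4\ln n$. With (16) and $2\le\mu\le3$, this proves part 1.

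A memoryless list uses only one image. The same argument with $\delta_1=1/8$ gives $d_t(1/4)+d_t(3/8)\ge c_3$ for every $t$, which proves part 2. ∎

### A.6 Proof of Proposition 13

Use $k^3+2$ candidates in a row, as in A.5. Divide all but the first and last into $k^2$ consecutive blocks of size $k$. The image selects one block uniformly. Partition the candidates into $k+2$ intervals: the $k$ singletons of that block, everything to its left, and everything to its right. The object is matched by exactly one of these intervals, chosen uniformly.

Listing one candidate from each interval gives $k+2$ scores equal to $1/(k+2)$. By (2), the limiting AP is $1/(k+2)$.

Every confidence also equals $1/(k+2)$, so the output of a confidence-based procedure is independent of the selected blocks. Condition on this output alone. A prefix of $j$ boxes has at most $G(j)$ expected true positives, where

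$$G(t)=\frac{\min\{t,2\}+k^{-2}\min\{t,k^3\}}{k+2}.$$

Concavity gives $f(t)\le nG(t/n)$. The images remain independent under this conditioning, so (7) applies. By (9) and $(a+b)^2\le2a^2+2b^2$,

$$\limsup_n\mathrm{AP}_n\le\frac12\int_0^\infty\frac{G^2}{t^2}\,dt\le\frac{4+2/k}{(k+2)^2}. \qquad∎$$

### A.7 Proof of Theorem 14

We first approximate line 4. The proof uses shifted grids (Hochbaum & Maass, 1985; Erlebach et al., 2005) and the monotonicity of greedy matching familiar from Karp et al. (1990).

**Lemma 17.** *Fix $\bar w,\beta,\eta>0$. Let $w:[0,1)\to[0,\bar w]$ be nondecreasing and right-continuous, with $\int_0^sw$ computable in constant time. Put $\Psi(L)=\langle w,N_L\rangle-\beta\,\mathrm{fp}(L)$. Under the assumptions of Section 4.2, a randomized polynomial-time algorithm finds a list $L$ for image $x$ with*

$$|L|\le(1+\bar w/\beta)\mu(x),\qquad\mathbb E\Psi(L)\ge\max\Psi-\eta(\bar w+\beta)\mu(x).$$

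*Proof.* **Cells.** First assume $\mathrm{vol}\ge\gamma\,\mathrm{diam}^d$, and choose a reference point in each shape. Two shapes with IoU at least $\theta$ intersect, and their volumes are within a factor $1/\theta$. Since $\mathrm{vol}\le\mathrm{diam}^d$, their log-diameters differ by at most $g=d^{-1}\ln(1/(\gamma\theta))$.

Cut the log-diameter axis into intervals of length $R$, with a uniform offset. For each resulting diameter range $[D,e^RD)$, cut space into cubes of side $Re^RD$, again with a uniform offset. The range and the cube containing the reference point determine the *cell* of a shape.

Call an object *interior* if its log-diameter is farther than $g$ from the cuts and its reference point is farther than $2e^RD$ from the faces of its cube. Every candidate that can match an interior object lies in the same cell. An object fails to be interior with probability at most $(2g+4d)/R$, which is at most $\eta$ for a large constant $R$.

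The objects of a cell lie in a cube of side $(R+2)e^RD$, and each has volume at least $\gamma D^d$. So a cell contains at most $J=\kappa(R+2)^de^{dR}/\gamma$ objects of $Y$.

For axis-parallel boxes, IoU at least $\theta$ forces the projections on each axis to intersect and to have lengths within a factor $1/\theta$. Apply the one-dimensional construction on each axis and take products of cells. A union bound and the same volume argument give the same conclusions.

**Deleting objects.** Run a list on $Y$ and on $Y^\circ\subseteq Y$. The unclaimed objects of the second run always form a subset of those of the first. Indeed, if the first run claims an object that is also available in the second, then the second claims it too. It follows that every true positive of the second run is a true positive of the first, and that their counts in any prefix differ by at most $|Y\setminus Y^\circ|$.

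Let a superscript $\circ$ denote quantities computed from interior objects only. By Fubini's theorem, $\langle w,N_L\rangle=\int h_L\,dw$, where $dw$ includes an atom $w(0)$ at zero and has total mass at most $\bar w$. By (1), every list satisfies

$$0\le\Psi(L)-\Psi^\circ(L)\le(\bar w+\beta)\,\mathbb E\big[|Y\setminus Y^\circ|\ \big|\ x,\text{ cells}\big]. \tag{17}$$

Averaged over the offsets, the last expectation is at most $\eta\mu(x)$.

**Optimizing $\Psi^\circ$.** After deletion, different cells do not interact. If $L_C$ is the sublist of $L$ in cell $C$, then $\mathrm{fp}^\circ$ is additive over cells and $h_L^\circ\le\sum_Ch^\circ_{L_C}$. Equality holds when the sublists are merged by decreasing calibrated score, because the boxes with score above $\tau$ then form a prefix. It therefore suffices to maximize $\Psi^\circ$ in each cell and merge.

A cell maximizer has $\Psi^\circ\ge0$, since the empty list is allowed. If it has $T$ expected true positives, then $\beta(|L_C|-T)\le\bar wT$. Hence $|L_C|\le(1+\bar w/\beta)T$, and $T\le J$. Exhaustive search over lists of this constant length takes polynomial time. Summing over cells gives the length bound, and (17) gives the value bound. ∎

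*Proof of Theorem 14.* Fix $\varepsilon\in(0,1)$ and put $\beta'=\beta+\varepsilon^2$. Below, $o(1)$ denotes a function of $\varepsilon$ alone that tends to zero with $\varepsilon$.

Take an optimal rule for $\beta$ and remove its boxes of score at most $\varepsilon$. The other scores are unchanged, and at most $\mu/\varepsilon$ boxes remain in expectation. The integrand in (2) changes only where $a<\varepsilon$. By (1), it is bounded by $\mu K(1/b,1/a)$, whose integral over $a<b$ is $3\mu$. Therefore $V_{\beta'}\ge V_\beta-\mu\,o(1)$.

Run Algorithm 1 with cost $\beta'$, initial profile $N_0\equiv2m$, and Lemma 17 in place of line 4. Update the state by

$$u_t=\widetilde N_t+\varepsilon\mu(X_t),$$

where $\widetilde N_t$ counts the scores of $L_t$ rounded down to a grid of spacing $\rho$. The output scores are not rounded. The state is a histogram with $O(1/\rho)$ bins, and it always satisfies $\|N_t\|_1\le(2/\varepsilon)\inf N_t$. Jensen's inequality in (3) gives $w_{N_t}\le\bar w:=1+\ln(2/\varepsilon)$.

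Rounding lowers the price of a list by at most $\bar w\rho|L_t|$. By Lemma 17, we can choose constants $\eta$ and $\rho$ so that the expected optimization and rounding errors are each at most $\varepsilon\mu$. As in A.4,

$$\mathbb E\big[\langle w_{N_{t-1}},u_t\rangle-\beta'\,\mathrm{fp}(L_t)\big]\ge V_{\beta'}-2\varepsilon\mu .$$

Let $\widetilde S=\sum_t\widetilde N_t$ and $\Gamma=\sum_t\mu(X_t)\ge\|\widetilde S\|_1$. Inequality (12) with $u=v=\varepsilon\Gamma$, followed by Jensen's inequality, gives

$$A(\widetilde S+\varepsilon\Gamma)-A(\widetilde S)\le\varepsilon\Gamma\big(\tfrac32+\ln(1+1/\varepsilon)\big).$$

The right side has expectation $n\mu\,o(1)$. Since $u_t\le2m$ and $\sum_tN_{L_t}\ge\widetilde S$, Lemmas 16 and 5 yield

$$n\mu\,U_n^\beta(\Pi_\delta)\ge nV_\beta-n\mu\,o(1)-4m\log_2(n+1)-3B\ell_n .$$

Choose $\varepsilon$ so that $o(1)\le\delta$, and compare with (14). ∎

### A.8 Proof of Proposition 15

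**Part 1.** Fix any procedure and condition on the images and its output. Let $\mathcal E=\sum_te(X_t)$ and $\Gamma=\sum_t\mu(X_t)$. The true and model curves satisfy $|f-\hat f|\le\min\{t,\mathcal E\}$ and $f,\hat f\le\min\{t,\Gamma+\mathcal E\}$. By (9), their values of $Q$ differ by at most $K(\mathcal E,\Gamma+\mathcal E)$. Concavity and monotonicity of $K$ bound its mean by $n\mu\xi(2+\ln(2/\xi))$.

The expected false positive counts differ by at most $n\mu\xi$. By (7), the true and model values of $\mathbb E[W-\beta\,\#\text{false positives}]$ differ by at most $n\mu\xi(2+\beta+\ln(2/\xi))+B\ell_n$. Apply (13) and (14) under the model, and use this comparison once for OPR and once for $\Pi$.

**Part 2.** Interpolation cannot lower the AP of OPR. For $\Pi$, use the notation of A.1 and put $\Delta=\max_j|H_j-f(j)|$. Since $F(j)/j$ is nonincreasing, the interpolated sum is at most

$$\sum_jy_j\frac{F(j)+\Delta}{j}\le\sum_jy_j\frac{F(j)}j+\Delta\ell_n .$$

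Summation by parts and $f\le F$ bound the conditional mean of the first term by $\sum_j(F(j)-F(j-1))F(j)/j$. This is at most $\int_0^\infty F'F/t\,dt=A(S)$.

Write $H_j=\sum_{r=1}^B\sum_{t=1}^n\mathbb 1\{R_{t,r}\le j\}$, where $R_{t,r}$ is the pooled rank of the $r$th true positive of image $t$, or infinity if there is none. For each $r$, symmetrization and Doob's inequality bound the expected maximal deviation by $4\sqrt n$. So $\mathbb E\Delta\le4B\sqrt n$, and (14) holds with the additional term $4B\ell_n\sqrt n$.

**Part 3.** Test-set AP lies in $[0,1]$, where we set it to zero if there are no objects. Its weighted and unweighted means therefore differ by at most

$$\mathbb E\Big|1-\frac{\sum_t|Y_t|}{n\mu}\Big|\le\sqrt{\frac{B}{n\mu}} .$$

Apply this bound to both procedures. ∎
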